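# Dimensionality Reduction for Categorical Data with Doubly Logarithmic Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorical vector with $n$ attributes, at most $\sigma$ of them present, can be hashed to $O(\sigma)$ categorical attributes so that the Hamming distance of a fixed pair can probably be estimated. We ask for one sketch that preserves the Hamming distances of *all* pairs of such vectors. At this dimension, every sketch that adds up the contributions of the attributes, such as FSketch or feature hashing, has distortion $\Omega(\min\{\sigma,\log(n/\sigma)\})$. We construct a non-linear sketch with $\sigma$ attributes, an asymptotically optimal number of bits, and distortion $O(\log\log(n/\sigma))$. The exponential gap holds along the whole trade-off between dimension and distortion.

The main ingredient is a deterministic rule that stores every set $S\subseteq\{1,\dots,n\}$ in $O(|S|)$ cells. The layout depends only on $S$, and an insertion or deletion moves $O(\log\log n)$ elements in the worst case. This also answers a question of Berger, Kuszmaul, Polak, Tidor and Wein on embedding sparse vectors into Hamming space.

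## 1 Introduction

Survey answers and shopping baskets are records over categorical attributes, whose values can be tested for equality but not ordered. After label encoding, a record is a vector in $\{0,1,\dots,c\}^n$, where $0$ marks a missing attribute. Two records are compared by their Hamming distance $HD(x,y)=|\{i:x_i\ne y_i\}|$. The dimension $n$ is often huge while the records are *$\sigma$-sparse*, meaning that they have at most $\sigma$ non-zero entries.

Bera, Pratap and Verma [1] asked for a dimensionality reduction whose output is again categorical, so that tools for categorical data can run on it. Following Baraniuk et al. [2], they required that distinct vectors stay distinct and that distances are approximately preserved. Their algorithm, FSketch, hashes the attributes into $4\sigma$ counters modulo a prime. For a fixed pair, it estimates the distance up to an additive $O(\sqrt{\sigma\log(2/\delta)})$ with probability $1-\delta$.

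The two requirements, however, concern all pairs. This matters when the dataset is very large, when queries depend on earlier answers, or when the distances of interest are small. We study the requirements in this full form.

**Problem statement:** A *sketch* is a map $\phi$ from the $\sigma$-sparse vectors of $\{0,\dots,c\}^n$ to $\{0,\dots,p-1\}^d$. It has *distortion* $D$ if, for some $\lambda>0$ and all $\sigma$-sparse $x,y$,
$$\lambda\, HD(x,y)\le HD(\phi(x),\phi(y))\le D\lambda\, HD(x,y).$$
How small can $D$ be for a given $d$, and in particular for $d=O(\sigma)$?

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. Iterated logarithms in asymptotic bounds are taken to be at least 1. We assume $n\ge2\sigma$ and $d\ge\sigma$, and we measure the amount of compression by
$$\kappa=\frac{\sigma}{d}\log\frac n\sigma .$$

### 1.1 Challenges in the existing approaches

Call a sketch *additive* if $\phi(x)=\sum_i g_i(x_i)$, where each $g_i(x_i)$ is a $d$-dimensional vector over a commutative monoid and $g_i(0)=0$. FSketch, feature hashing [3] and one-hot encoding followed by BinSketch [4] are additive for every choice of their random bits.

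The best additive sketches come from lossless expanders [5], [6]. They have constant distortion in dimension $O(\sigma\log(n/\sigma))$. Grouping their coordinates into tuples gives distortion $O(1+\kappa)$ in dimension $d$, which is $O(\log(n/\sigma))$ for $d=\sigma$. Additive sketches cannot do better when $\kappa\le\sigma$. Each attribute writes to a fixed set of coordinates, so some sparse vector has all its attributes writing to a small part of the sketch.

A non-linear sketch can move attributes out of each other's way. Berger et al. [7] used this to embed binary vectors of weight $\sigma$ into $[n]^\sigma$ with distortion $O(\log n\log\sigma)$. They asked whether a larger dimension allows a smaller distortion. The difficulty with this approach is that evictions cascade. A new attribute evicts a second one, which evicts a third in the next round of hashing, and every eviction changes the sketch.

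### 1.2 Overview of results

**Doubly logarithmic distortion:** Our main result replaces $\kappa$ by $\log\kappa$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $c\ge1$, $n\ge2\sigma$ and $d\ge\sigma$, there is a $d$-dimensional sketch $\phi$ with $p\le(2^\kappa(c+1))^{C_0}$ categories such that, for all $\sigma$-sparse $x,y$,*
$$\frac1{C_0}HD(x,y)\le\frac\sigma d\,HD(\phi(x),\phi(y))\le C_0\log(2+\kappa)\,HD(x,y).$$
*In particular, $d=\sigma$ attributes suffice for distortion $O(\log\log(n/\sigma))$.*

To our knowledge, no $o(\log n)$ distortion was known in dimension $O(\sigma)$, even for $n=\sigma^2$ and unrestricted $p$.

**Storage with few moves:** Theorem 1 rests on the following result.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $n$, one can assign to each $S\subseteq[n]$ an injection $F_S:S\to[C|S|]$ so that inserting or deleting one element changes the cells of $O(\log\log n)$ elements.*

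In the setting of [7], this gives distortion $O(\log\log n)$. The dimension grows by only a constant factor, and the alphabet by one blank symbol.

**Lower bounds:** The next theorem shows that non-linearity is essential and places limits on all sketches.

**Theorem 3.** *Let $\phi$ be a $d$-dimensional sketch with distortion $D$, over any alphabet.*

1. *If $\phi$ is additive, then $D\ge\frac12\min\{\sigma,\kappa\}$.*
2. *If $D\le3/2$, then $\kappa\le9$.*
3. *$D=\Omega(\min\{\sigma,\log^*n-\log^*d\})$.*

By part 3, a non-trivial guarantee for all pairs must depend on $n$, unlike the guarantee of [1] for one pair. We do not prove that Theorem 1 is optimal among non-linear sketches.

**Main idea:** We let the cascades happen, but only in places that store no data. Attributes are grouped into pages of polylogarithmic size, and each page requests a constant factor more space than it needs. Requests go to *shelves*. As a shelf fills up, it gradually withdraws its space from use, and it stores nothing by the time it starts to evict requests. So only the last step of a cascade is visible. The withdrawn requests are wasted, and we choose the sizes of the shelves so that every page still gets to use a constant fraction of its requests.

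### 1.3 Organisation of the paper

Section 2 discusses earlier work. Section 3 constructs the sketch and proves Theorems 1 and 2. Section 4 proves Theorem 3, and Section 5 concludes. The auxiliary lemmas are proved in Appendix A.

## 2 Related work

**Dimensionality reduction:** Expander matrices embed all sparse vectors into low-dimensional $\ell_1$ [6]. Their unique-neighbour property [5] gives the corresponding statement for Hamming distance. Non-linear maps are known to improve on linear ones for non-negative sparse vectors under $\ell_p$ norms [8]. For a Hamming target with a large alphabet, the closest work is [7].

**Sketching algorithms:** Randomised sketches for Hamming distance include [9], [10] and [1]. Their guarantees hold with some probability for inputs fixed in advance.

**History-independent storage:** A layout that depends only on the stored set is called strongly history-independent [11]. At constant load, randomised layouts need $O(1)$ expected moves for each fixed update [12]. Kuszmaul [13] studies the dependence on the load, and Bender et al. [14] study history-independent load balancing. An embedding needs one layout that is good for every update. That problem was studied at full load in [15] and [7], and the upper bound in [7] is $O(\log n\log\sigma)$.

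**Techniques:** We use several earlier ideas.

- Hashing in many rounds, such that a single difference between two inputs stays single, is from [7].
- Lemma 9 names a string by the position where it first differs from a neighbour, as in deterministic coin tossing [16]. Its iteration is akin to the down-shifting of set systems [17].
- Lemma 5 uses the sorting network of Ajtai, Komlós and Szemerédi [18].
- The two layers in Lemma 13 follow the pattern of columnsort [19].
- Parts 1 and 3 of Theorem 3 adapt the standard disperser bound [20] and the Ramsey argument of [15], [7].

The main new steps are the shelf allocation of Section 3.2 and the reduction to it in Section 3.4.

**Table 1: Notations**

| Quantity | Symbol |
|---|---|
| input dimension, categories, sparsity | $n,\ c,\ \sigma$ |
| sketch dimension, categories | $d,\ p$ |
| bits in the name of an attribute | $\ell=\log n$ |
| page size | $B$ |
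| allowance and capacity of shelf $s$ | $a_s,\ b_s$ |
| symmetric difference | $\triangle$ |

## 3 Category sketching and Hamming distance preservation

### 3.1 Placements

We identify a partial injection with its set of pairs. Then $|f\triangle f'|$ measures how much two partial injections differ, and inverting both does not change it.

**Observation 4.** *Partial injections satisfy $|(g\circ f)\triangle(g'\circ f')|\le|f\triangle f'|+|g\triangle g'|$.*

Indeed, a pair in $g\circ f$ but not in $g'\circ f'$ uses a pair of $f\setminus f'$ or of $g\setminus g'$. By injectivity, no such pair is used twice. The other direction is symmetric.

A *placement* assigns an injection $F_S$ with domain $S$ to every subset $S$ of a universe, or to every subset of size at most $\sigma$. It has *cost* $T$ if $|F_S\triangle F_{S'}|\le T|S\triangle S'|$ always holds. It suffices to check this when $S'$ is $S$ with one element added, since we can pass from any $S$ to any $S'$ through $S\cap S'$.

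A *compaction with slack $C$* is a placement of all subsets with $F_S(S)\subseteq[C|S|]$. We take $C$ to be an integer. Theorem 2 asks for a compaction of $[n]$ with constant slack and cost $O(\log\log n)$.

**Lemma 5.**

*(a) The universe $[U]$ has a compaction with slack $1$ and cost $O(\log 2U)$.*

*(b) Suppose that, for every $\sigma$, the subsets of $[n]$ of size at most $\sigma$ can be placed in $C\sigma$ cells with cost $T$. Then $[n]$ has a compaction with slack $4C$ and cost $5T$.*

### 3.2 Allocating space to pages

We first solve a weighted problem at constant cost. A *page* has a weight between $0$ and $B$, and it needs $B$ units of space once its weight reaches $B$.

**Lemma 6.** *Let $n=2^\ell\ge2$, let $V$ be a set of at most $n^3$ pages, and let $N\le n$ be a power of two. There exist*

- *an integer $B$ with $\ell\le B=O(\ell^5)$ and a set $\mathcal T$ of size polynomial in $\ell$, both depending only on $\ell$, and*
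- *a partition of the units $V\times\mathcal T$ into shelves, each with a capacity polynomial in $\ell$, of total capacity $O(NB)$,*

*with the following property. Every weight vector $\omega\in\{0,\dots,B\}^V$ with $\sum_v\omega_v\le NB$ can be assigned a set $\mathrm{Live}(\omega)$ of units such that:*

1. *no shelf has more live units than its capacity;*
2. *if $\omega_v=B$, then at least $B$ units $(v,\tau)$ are live;*
3. *$|\mathrm{Live}(\omega)\triangle\mathrm{Live}(\omega')|\le54\,\|\omega-\omega'\|_1$.*

**Construction.** Set
$$L=16\ell,\qquad s_j=\lceil\log(64j^2)\rceil,\qquad H=9\cdot4^{s_{\ell+1}},\qquad M=LH/2,\qquad B=M/18 .$$
There are phases $j=1,\dots,\log N+1$, each consisting of $L$ rounds. Round $k$ of phase $j$ has its own $N_j=N/2^{j-1}$ rows and a hash function $g_{j,k}:V\to[N_j]$, which we choose in Lemma 8. A row of phase $j$ has shelves $s=0,\dots,s_j$. Shelf $s$ has
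$$\text{allowance } a_s=H/2^s\qquad\text{and capacity } b_s=256\cdot2^sH .$$
All these numbers are integers, and $a_s\ge s$.

Let $\mathcal T$ consist of the tuples $(j,k,s,i)$ with $j\in[\ell+1]$, $k\in[L]$, $0\le s\le s_j$ and $i\in[a_s]$. The unit $(v,(j,k,s,i))$ has *rank* $i$ and belongs to shelf $s$ of row $g_{j,k}(v)$. Units with $j>\log N+1$ are never used, and we put them on one shelf of capacity zero.

> **Algorithm 1: Computing $\mathrm{Live}(\omega)$**
>
> Give each page $v$ the mass $m_v=18\omega_v$. Then, for each $(j,k,s)$ in lexicographic order:
>
> 1. Each page $v$ offers its units of ranks $1,\dots,\min\{m_v,a_s\}$ to shelf $s$ of row $g_{j,k}(v)$.
> 2. Each of these shelves sorts the offered units by rank, breaking ties by a fixed order on $V$. It keeps the first $b_s$ units, or all of them if there are fewer. The number $z$ of kept units is its *load*.
> 3. The first $\min\{z,\,b_s-z\}$ kept units are *live*. The other kept units are *dead*.
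> 4. Each $m_v$ decreases by the number of units of $v$ just kept.

A shelf is *crowded* if its load exceeds $b_s/2$. An uncrowded shelf keeps everything it is offered, and all of it is live. A full shelf has no live units.

The next lemma explains why allowances shrink while capacities grow. A page that loses units on one shelf is compensated on the next.

**Lemma 7.** *Suppose page $v$ still has mass after passing through a row of phase $j$. If the last shelf of that row is crowded, then $v$ has at most $4a_{s_j}$ dead units in the row. Otherwise, $v$ has at most $8$ times as many dead units as live units in the row.*

*Proof.* If no shelf is crowded, there are no dead units. Otherwise let $e$ be the last crowded shelf. More than $b_e/(2a_e)=128\cdot4^e$ pages have units on it. Each of these pages still had mass after every shelf $s<e$.

Fix $s<e$, and let $y_u$ be the number of units of page $u$ kept on shelf $s$. We claim that $y_u\ge y_v-1$ for each page $u$ with a unit on shelf $e$.

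- If no unit of $u$ was rejected at shelf $s$, then $y_u=a_s\ge y_v$, because $u$ has mass left.
- Otherwise its unit of rank $y_u+1$ was rejected. Units are kept in order of rank, so $y_u+1\ge y_v$.

Hence $(y_v-1)\cdot128\cdot4^e\le b_s$, that is, $y_v\le1+2^{s+1}H/4^e$. We sum over $s<e$ and add at most $a_e$ units for shelf $e$. The number of dead units of $v$ in the row is then at most
$$e+2a_e+a_e\le4a_e .$$
If $e=s_j$, we are done. If $e<s_j$, then shelf $e+1$ is uncrowded. Since $v$ has mass left, it has $a_{e+1}=a_e/2$ live units there. ∎

The hash functions need only the following property, which random functions have.

**Lemma 8.** *The functions $g_{j,k}$ can be chosen so that the following holds in every phase $j$. For every set $J$ of at most $N_jL/256$ rows of the phase, fewer than $N_j/2$ pages have $L/2$ or more of their $L$ rows in $J$.*

*Proof of Lemma 6.* Property 1 is immediate. A row of phase $j$ has capacity $O(2^{s_j}H)=O(j^2H)$. The total capacity is therefore $O(LH\sum_jj^2N_j)=O(NB)$.

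*All mass is spent.* We show by induction that the total mass entering phase $j$ is at most $N_jM$. This holds for $j=1$.

Call a row *busy* if it has a crowded shelf. A busy row keeps more than $128H=256M/L$ units, so at most $N_jL/256$ rows of the phase are busy. A page that still has mass after the phase has spent at least $H$ in each of its rows that is not busy. It started with at most $M=LH/2$, so more than $L/2$ of its rows are busy. By Lemma 8 there are fewer than $N_j/2$ such pages, and each has mass at most $M$. This completes the induction. In the last phase $N_j=1$, so no page has mass left after it.

*Property 2.* Let $\omega_v=B$. Exactly $M$ units of $v$ are kept, and we let $A$ of them be live. The row in which $v$ runs out of mass keeps at most $\sum_sa_s\le2H\le M/4$ of them. Lemma 7 applies to all earlier rows. Those whose last shelf is crowded contain at most
$$\sum_jL\cdot\frac{4H}{64j^2}=\frac M8\sum_j\frac1{j^2}<\frac M4$$
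dead units of $v$. The others contain at most $8A$ dead units of $v$. Thus $M\le9A+M/2$, which gives $A\ge M/18=B$.

*Property 3.* Algorithm 1 is defined for arbitrary non-negative integer masses. It suffices to show that raising one initial mass by $1$ changes at most $3$ live units. We compare the two runs. Suppose that before some step $(j,k,s)$ their masses agree, except that one page $u$ has one more in the second run. There are three cases.

- *The offer of $u$ is the same in both runs.* Then all shelves behave identically, and the extra mass stays with $u$.
- *Page $u$ offers one more unit, to a shelf that is full in the first run.* The shelf is then full in both runs and has no live units in either. It rejects exactly one more unit in the second run. The owner of that unit now carries the extra mass.
- *Page $u$ offers one more unit, to a shelf that is not full in the first run.* The unit is kept, and the two runs agree from now on. The sorted list of this shelf gains one entry, and the length of its live prefix changes by at most one. So at most $3$ live units change.

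Only the third case changes live units, and it occurs at most once. ∎

### 3.3 Grouping the attributes

To use Lemma 6, we must gather the elements of an arbitrary set into pages. View $[n]$ as $\{0,1\}^\ell$, the leaves of a binary tree whose nodes are the prefixes. Write $|w|$ for the depth of a node $w$, and $n_w$ for the number of elements of $S$ below $w$.

The first lemma attaches each element to a node that has many elements below it.

**Lemma 9.** *For every $t\ge1$, there is a placement of all sets $S\subseteq\{0,1\}^\ell$ with cost $3t$ that sends each element to a pair $(w,\alpha)$. Here the anchor $w$ is a node, and the label $\alpha$ comes from a fixed set of size $(\ell+1)^t$. Moreover:*

1. *adding an element to $S$ adds one pair to the image and removes none;*
2. *every anchor $w$ other than the root has $n_w\ge2^t$.*

An anchor may receive too few elements to pay for a page. It will then borrow space from a descendant, which the second lemma provides.

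**Lemma 10.** *Let $P\ge1$ be an integer. For each inner node $v$, with children $v0$ and $v1$, put*
$$r_v=\min\{n_{v0},P\}+\min\{n_{v1},P\}-\min\{n_v,P\}.$$
*Then $r_v\ge0$ and $\sum_vr_v\le|S|$. Adding an element changes at most one $r_v$, and changes it by $1$. If $n_w\ge2P$, then some node $v$ in the subtree of $w$ has $r_v\ge P/(2\ell)$.*

### 3.4 Analysis of the placement

**Proposition 11.** *Suppose every $[U]$ has a compaction with slack $C$ and cost $T(U)$, where $T$ is non-decreasing. Then every $[n]$ has a compaction with slack $O(1)$ and cost*
$$O\Big(\log\log n+T\big(2^{O((\log\log n)^2)}\big)\Big).$$
*The implied constants depend only on $C$.*

*Proof.* We may enlarge $n$ to a power of two, $n=2^\ell$. By Lemma 5(a), we may assume that $n$ is large in terms of $C$. By Lemma 5(b), it suffices to place the sets of size at most $\sigma\le n$ in $O(\sigma)$ cells.

Take $B$ and $\mathcal T$ from Lemma 6, and put $P=2\ell(\ell+1)B$. Choose $t=O(\log\ell)$ so that $2^t$ exceeds $2P$ and every shelf capacity. Let $U=(4\ell+1)^t=2^{O((\log\ell)^2)}$.

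*Small sets.* Consider sets of fewer than $2^t$ elements from a universe of size at most $n^4$. Apply Lemma 9 to strings of length $4\ell$. Every anchor is the root, so the labels are distinct, and we apply the assumed compaction to them. This places a set $Y$ in $[C|Y|]$ with cost $3t+T(U)$. It settles the case $\sigma<2^t$, so we assume $\sigma\ge2^t>B$.

We define $F_S$ as a composition of six partial injections. For each one, we bound the number of pairs that change when one element is added to $S$.

*Step 1: anchors.* Apply Lemma 9. At most $3t$ pairs change.

*Step 2: stacks.* Let $X_w$ be the set of labels with anchor $w$. Give each node $w$ a *main stack* of height $C|X_w|$, and compact $X_w$ into it. Only one $X_w$ changes, by one label, so at most $T(U)$ pairs change.

Also give each inner node $v$ a *spare stack* of height $r_v$. The heights of all stacks sum to at most $(C+1)\sigma$. They change by at most $C+1$ in total.

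*Step 3: clearing the low positions.* Positions $i>B$ of the main stacks stay where they are. The first $B$ positions of the root's main stack go to $B$ dedicated cells and take no further part.

Now let $w$ be any other inner node, let $i\le B$, and put $\theta=(|w|+1)B+i$. Let $v$ be the lexicographically first node in the subtree of $w$ with $r_v\ge\theta$, if there is one. Send position $i$ of the main stack of $w$ to position $\theta$ of the spare stack of $v$. If $w$ is an anchor, then $n_w\ge2P$ and $\theta\le(\ell+1)B=P/(2\ell)$, so $v$ exists by Lemma 10.

The pair $(v,\theta)$ determines $|w|$ and $i$, and hence $w$. So the map is injective. For the same reason, raising $r_v$ from $\theta-1$ to $\theta$ affects only one position $(w,i)$. At most $2$ pairs change.

Every remaining element now occupies a stack position that is greater than $B$ and at most the height of that stack.

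*Step 4: pages.* For $j\ge1$, the $j$th page of a stack consists of the positions $jB+1,\dots,(j+1)B$, renumbered $1,\dots,B$. This map does not depend on $S$.

The weight of that page is the number of positions among $(j-1)B+1,\dots,jB$ that do not exceed the height of the stack. Thus every occupied page has weight $B$. The weights sum to at most $(C+1)\sigma$ and change by at most $C+1$ in total.

There are at most $4n$ stacks, each of height at most $Cn$, so a fixed set of at most $n^3$ pages suffices. Let $N$ be the least power of two with $NB\ge(C+1)\sigma$. Then $NB\le2(C+1)\sigma$, and $N\le n$ because $B\ge\ell$ is large. Apply Lemma 6. The live set changes in at most $54(C+1)$ units.

*Step 5: units.* For each page $v$, let $G_v$ be the compaction of Lemma 5(a) applied to $\{\tau\in\mathcal T:(v,\tau)\text{ is live}\}$. It is a bijection onto an initial segment. If $v$ is occupied, this segment contains $[B]$. Send position $i$ of page $v$ to the unit $(v,G_v^{-1}(i))$. The number of pairs that change is $O(\log|\mathcal T|)=O(\log\ell)$.

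*Step 6: cells.* Give a shelf of capacity $b$ its own $Cb$ cells. It has fewer than $2^t$ live units, drawn from a universe of size $n^3|\mathcal T|\le n^4$. Place all of them, whether occupied or not, by the rule for small sets. The number of pairs that change is $O(t+T(U))$.

Altogether we use $B+O(NB)=O(\sigma)$ cells. By Observation 4, the cost is the sum of the six bounds, which is $O(\log\ell+T(U))$. ∎

*Proof of Theorem 2.* Apply Proposition 11 to the compaction of Lemma 5(a). This gives constant slack and cost $O((\log\log n)^2)$. Apply Proposition 11 once more, to this new compaction. The slack is again an absolute constant, and the cost is
$$O\big(\log\log n+(\log\log\log n)^2\big)=O(\log\log n).\qquad∎$$

### 3.5 Sketch construction and distortion

It remains to turn placements into sketches and to replace $n$ by $n/\sigma$. We use the standard expander bound in the following form.

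**Lemma 12.** *Let $1\le k\le n$ and $L\ge4$ be integers. There is a $0/1$ matrix $A$ with $n$ columns, $L$ ones in each column, and $L\lceil16k(4en/k)^{4/L}\rceil$ rows such that, with arithmetic modulo $c+1$,*
$$\tfrac L2\,HD(x,y)\le HD(Ax,Ay)\le L\cdot HD(x,y)\qquad\text{whenever }HD(x,y)\le k .$$

**Lemma 13.** *Let $K\ge16$ be an integer and let $n\le K\sigma$. There is a sketch $\psi$ with $O(\sigma)$ coordinates and $O(K^6c)$ categories such that, for all $\sigma$-sparse $x,y$,*
$$\tfrac12HD(x,y)\le HD(\psi(x),\psi(y))\le O(\log\log K)\,HD(x,y).$$

*Proof.* We can pass from $x$ to $y$ through $\sigma$-sparse vectors in $HD(x,y)$ single changes, by doing the deletions first. So it suffices to prove the upper bound when $HD(x,y)=1$. Let $C$ be the slack of the compaction constructed for Theorem 2.

*Case $\sigma<K^2$.* Here $n\le K^3$. Compact the support of $x$, write $(i,x_i)$ in the cell of attribute $i$, and leave the other cells blank. A single change affects $O(\log\log K)$ cells.

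If $x_i\ne y_i$, then attribute $i$ is stored in one of the two sketches, and the other sketch differs in that cell. A cell is counted in this way for at most two attributes. This gives the lower bound.

*Case $\sigma\ge K^2$.* After at most doubling $\sigma$ and adding zero attributes, we have $\sigma=NK^2$ and $n=NK^3$ for an integer $N$. Split the attributes into $N$ groups of size $K^3$. Let $m_g$ be the number of non-zero attributes of $x$ in group $g$. Put $q=6CK^2$, and fix permutations $\pi_1,\dots,\pi_{CK^3}$ of $[N]$, to be chosen below.

> **Algorithm 2: Constructing $\psi(x)$**
>
> 1. Create the *tickets* $(g,j)$ for $g\in[N]$ and $j\in[Cm_g]$. Compact the support of $x$ within each group $g$. This assigns each of its attributes to a distinct ticket $(g,j)$.
> 2. Send every ticket $(g,j)$, assigned or not, to bucket $\pi_j(g)$. The tickets in a bucket have distinct numbers $j$.
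> 3. Each bucket accepts its $q$ smallest numbers, or all if there are fewer. It compacts them, as a subset of $[CK^3]$, into its own $Cq$ cells.
> 4. If the ticket $(g,j)$ of attribute $i$ is accepted, write in its cell the number $j$, the position of $i$ in its group, and $x_i$. Leave the other cells blank.
> 5. Let $x'$ agree with $x$ on the attributes whose tickets were rejected, and be zero elsewhere. Append $Ax'$, where $A$ comes from Lemma 12 with $k=2\sigma/K$ and $L=8$.

There are $NCq=O(\sigma)$ cells. Since $n/k=K^2/2$, the matrix $A$ has $O(\sigma)$ rows. Each coordinate takes $O(K^6c)$ values.

*Choice of permutations.* We want at most $NK=\sigma/K$ tickets to be rejected, for every $x$. Choose the $\pi_j$ independently and uniformly. Fix the counts $(m_g)$ and a set $J$ of buckets. The number $Z$ of tickets sent to $J$ has mean at most $C\sigma|J|/N=q|J|/6$.

The variable $Z$ is a sum of independent hypergeometric variables. So it obeys the Chernoff bound $\Pr[Z\ge R]\le2^{-R}$ for $R\ge6\,\mathbb EZ$ [21]. Hence $\Pr[Z\ge q|J|+NK]\le2^{-NK}$. There are at most $(2(K^3+1))^N<2^{NK}$ choices of $(m_g)$ and $J$, so some permutations avoid all these events. Taking $J$ to be the set of overflowing buckets gives what we want.

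*Upper bound.* Suppose one attribute changes. At most $C$ tickets appear or disappear, so the accepted sets change in at most $2C$ numbers. The assignment of attributes to tickets and the assignment of tickets to cells therefore each change in $O(\log\log K)$ pairs. Hence $O(\log\log K)$ cells and entries of $x'$ change. Each entry of $x'$ affects at most $8$ coordinates of $Ax'$.

*Lower bound.* The location and content of a cell determine its bucket and the number $j$. They therefore determine the group, the attribute and its value.

Let $h=HD(x,y)$, and suppose that $h_1$ of the differing attributes are written in a cell of $\psi(x)$ or of $\psi(y)$. As in the first case, at least $h_1/2$ cells differ. Every other differing attribute has $x'_i=x_i\ne y_i=y'_i$. Thus $h-h_1\le HD(x',y')\le2\sigma/K$, and Lemma 12 gives at least $4(h-h_1)$ further differences. The total is at least $h/2$. ∎

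*Proof of Theorem 1.* Take $A$ from Lemma 12 with $k=2\sigma$ and $L=\lceil4d/\sigma\rceil$. The map $x\mapsto Ax$ multiplies every distance between $\sigma$-sparse vectors by a factor between $L/2$ and $L$. Its outputs are $\sigma L$-sparse, and $\sigma L\le5d$.

Since $(2en/\sigma)^{4/L}\le2e\cdot2^\kappa$, the matrix has at most $K\sigma L$ rows, where $K=\lceil200\cdot2^\kappa\rceil$. Apply Lemma 13 to $Ax$, with sparsity $\sigma L$. This gives $O(d)$ coordinates, and $\log\log K=O(\log(2+\kappa))$.

Finally, group these coordinates into $d$ tuples of constant length. This reduces distances by at most a constant factor and raises the alphabet size to a constant power. ∎

### 3.6 Complexity analysis and sketch updating

For $d=\sigma$, a sketch occupies $O(\sigma\log(nc/\sigma))$ bits. There are at least $(nc/\sigma)^\sigma$ sparse vectors, so every injective map needs this many bits, up to a constant factor.

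Inserting, deleting or modifying one attribute rewrites $O(\log\log(n/\sigma))$ coordinates of this sketch in the worst case. This bounds the number of writes, and we make no claim about the time needed to find them.

The hash functions, permutations and matrices come from the probabilistic method. They are fixed once, independently of the data, and given them the sketch is computable in polynomial time. The constants are large and we report no experiments, so the advantage over additive sketches is asymptotic.

## 4 Lower bounds

*Proof of Theorem 3.* Let $\lambda$ be the scale in the definition of distortion. We use only $0/1$ inputs and identify them with sets.

**Part 1.** Assume $D\le\sigma/2$. Let $\Gamma(i)$ be the support of $g_i(1)$, and let $\gamma=\max_i|\Gamma(i)|$. Comparing with $\phi(\emptyset)=0$ shows that $\gamma\le D\lambda\le\lambda\sigma/2$. It also shows that any $\sigma$ of the sets $\Gamma(i)$ together cover at least $\lambda\sigma$ coordinates. In particular, $d\ge\lambda\sigma$.

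Let $Q$ be a uniformly random set of $\lceil\lambda\sigma\rceil-1$ coordinates. Fewer than $\sigma$ attributes can have $\Gamma(i)\subseteq Q$. On the other hand,
$$\Pr[\Gamma(i)\subseteq Q]=\prod_{j=0}^{|\Gamma(i)|-1}\frac{|Q|-j}{d-j}\ge\Big(\frac{\lambda\sigma}{2d}\Big)^{\gamma}.$$
Hence $n(\lambda\sigma/2d)^\gamma<\sigma$. Using $\log z\le z$, we get
$$\log\frac n\sigma<D\lambda\log\frac{2d}{\lambda\sigma}\le\frac{2Dd}\sigma ,$$
that is, $D>\kappa/2$.

**Part 2.** Let $K=\lfloor n/\sigma\rfloor$. A word in $[K]^\sigma$ agrees in $\sigma/4$ or more positions with at most $2^\sigma K^{3\sigma/4}$ words. So we can greedily choose at least $(K^{1/4}/2)^\sigma$ words that pairwise agree in fewer than $\sigma/4$ positions. Their one-hot encodings have weight $\sigma$ and pairwise distances greater than $3\sigma/2$.

Suppose two of them have sketches that differ from $\phi(\emptyset)$ in the same set $E$ of coordinates. These two sketches are then at distance at most $|E|\le D\lambda\sigma\le3\lambda\sigma/2$, a contradiction. Hence $2^d\ge(K^{1/4}/2)^\sigma$. This gives $\log(n/\sigma)\le4d/\sigma+5$, so $\kappa\le9$.

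**Part 3.** Let $k\le\sigma$. Colour each set $\{i_0<\dots<i_k\}\subseteq[n]$ by the set of coordinates in which $\phi(\{i_0,\dots,i_{k-1}\})$ and $\phi(\{i_1,\dots,i_k\})$ differ. There are at most $2^d$ colours.

By the Erdős–Rado bound on hypergraph Ramsey numbers [22], there is an absolute constant $C'$ with the following property. If $\log^*n\ge\log^*d+C'k$, then some $2k$ attributes have all their $(k+1)$-subsets of one colour $E$.

Slide a window of $k$ consecutive attributes across these $2k$ attributes. Each step moves the input by distance $2$ and changes exactly the coordinates in $E$, so $|E|\le2D\lambda$. The first and last windows are at distance $2k$, and their sketches agree outside $E$. So $2k\lambda\le|E|$, and $D\ge k$. ∎

## 5 Conclusion

All $\sigma$-sparse categorical vectors can be compressed at once to $\sigma$ categorical attributes with distortion $O(\log\log(n/\sigma))$. When $\log(n/\sigma)\le\sigma$, this is exponentially smaller than the distortion of any additive sketch of that dimension. The gain comes from confining eviction chains to space that holds no data.

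The optimal distortion remains open. Our only growing lower bound for arbitrary sketches is of iterated-logarithmic type, and it does not rule out constant distortion when $n$ is polynomial in $\sigma$. An explicit construction with small constants is also open.

## Appendix A: Proofs from Section 3

**Proof of Lemma 5.** (a) By [18], there is a network of $O(\log2U)$ layers of disjoint comparators that sorts $U$ inputs in decreasing order. Put a token on each wire in $S$. At a comparator with one token, move the token to the output that receives the larger value. At a comparator with two tokens, leave both on their wires. The occupied wires follow the sorting of the indicator vector of $S$, so the tokens end on the wires $1,\dots,|S|$.

Now add one token. After each layer, the occupied set is larger by exactly one wire. The map of a layer therefore changes only at the extra wire and its comparator, in at most $3$ pairs. Observation 4 gives the cost.

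(b) Lay out tables $j=0,1,\dots$ consecutively. Table $j$ has $C2^j$ cells and holds up to $2^j$ elements. If $2^j\le|S|\le2^{j+1}$, put the $2(|S|-2^j)$ smallest elements in table $j+1$ and the other $2^{j+1}-|S|$ elements in table $j$. The rules for adjacent ranges agree when $|S|$ is a power of two. Only the first $4C|S|$ cells are used.

An insertion adds one element to a table and transfers at most two others between tables. This makes at most $5$ insertions and deletions in total. ∎

**Proof of Lemma 8.** Choose all hash values independently and uniformly, and fix a phase $j$ and a set $J$. The number of rows of a given page that lie in $J$ is a sum of independent indicators with mean at most $L/256$. By the Chernoff bound, it reaches $L/2$ with probability at most $(e/128)^{L/2}\le2^{-5L/2}$. These events are independent for different pages.

Let $q=\lceil N_j/2\rceil$. There are at most $2^{N_jL}\le2^{2qL}$ sets $J$ and at most $2^{3\ell q}$ sets of $q$ pages. So the phase fails with probability at most
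$$2^{q(2L+3\ell-5L/2)}=2^{-5\ell q}<1 .$$
Different phases use different functions, so we can choose them separately. ∎

**Proof of Lemma 9.** Let $Y=\{y_1<\dots<y_m\}$ be a non-empty set of strings of equal length. Put $\beta_Y(y_1)=\bot$. For $i>1$, let $\beta_Y(y_i)$ be the longest common prefix of $y_{i-1}$ and $y_i$.

Call a node *branching* if both of its children are prefixes of strings in $Y$. Each branching node separates exactly one consecutive pair. So $\beta_Y$ is a bijection from $Y$ onto the set consisting of $\bot$ and the branching nodes. Adding a string to $Y$ adds one element to this image and removes none. It changes $\beta_Y$ only at the new string and its successor, so at most $3$ pairs change.

Start by naming each $x\in S$ as $(x,\alpha)$, where $\alpha$ is the empty list. One *step* treats each list $\alpha$ separately. Let $Y$ be the set of strings carrying that list. Rename $(y,\alpha)$ as follows:

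- if $\beta_Y(y)=w\ne\bot$, the new name is $w$, with $|w|$ appended to $\alpha$;
- if $\beta_Y(y)=\bot$, the new name is the root, with $\bot$ appended to $\alpha$.

A step is injective, and strings carrying the same list again have equal length. We perform $t$ steps. The final lists lie in $\{0,\dots,\ell-1,\bot\}^t$. By induction, adding an element to $S$ adds exactly one name after each step and removes none. This proves property 1, and Observation 4 gives cost $3t$.

A name whose list contains $\bot$ is anchored at the root. We claim that any other name after $j$ steps has at least $2^j$ elements of $S$ below its node. This holds for $j=0$. For $j\ge1$, the node is a common prefix of two distinct strings of equal length from the previous step, whose list has no $\bot$. Their subtrees are disjoint, and each contains at least $2^{j-1}$ elements of $S$. This proves property 2. ∎

**Proof of Lemma 10.** We have
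$$r_v=\max\big\{0,\ \min\{n_{v0},P\}+\min\{n_{v1},P\}-P\big\},$$
so $r_v$ is a non-negative integer that does not decrease as $S$ grows. The sum of $r_v$ over the subtree of $w$ telescopes to $n_w-\min\{n_w,P\}$. At the root, this is at most $|S|$ and grows by at most $1$ with each insertion. The first two claims follow.

If $n_w\ge2P$, the sum over the subtree of $w$ is at least $n_w/2$. A node with $r_v>0$ has $n_v>P$. The subtree contains at most $n_w/P$ such nodes at each of at most $\ell$ depths. So one of them has $r_v\ge P/(2\ell)$. ∎

**Proof of Lemma 12.** Let $R=\lceil16k(4en/k)^{4/L}\rceil$. Take $L$ blocks of $R$ rows, and let each column choose one row in each block independently and uniformly.

Fix $h\le k$ columns and reveal their $Lh$ choices in turn. Each choice repeats an earlier row with probability at most $h/R$. So $Lh/4$ or more repetitions occur with probability at most $2^{Lh}(h/R)^{Lh/4}$. The union bound over all sets of at most $k$ columns is at most
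$$\sum_{h=1}^k\Big[\frac{en}h\Big(\frac{16h}R\Big)^{L/4}\Big]^h\le\sum_{h\ge1}4^{-h}<1 ,$$
because the bracket is non-decreasing in $h$ and is at most $1/4$ at $h=k$.

Fix a matrix for which every such set has fewer than $Lh/4$ repetitions. At least $Lh/2$ rows then meet exactly one of its $h$ columns. Take these columns to be the support of $x-y$. The vector $A(x-y)$ is non-zero in each of those rows, and it is non-zero in at most $Lh$ rows in total. ∎
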